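# Dimension-Free Comparative Synthesis: Learning Near-Optimal Designs with Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparative synthesis, a learner shows pairs of feasible designs to a teacher whose objective is unknown. It seeks a design of quality $1-\varepsilon$, meaning one that is at least as good as a $1-\varepsilon$ fraction of all designs. Random sampling achieves this with $O(1/\varepsilon)$ queries, whatever the size of the problem. The known faster methods pay for the number of metrics or of design variables. We show that on convex problems this payment is unnecessary.

First, we give a learner that reaches quality $1-\varepsilon$ with $O(\log^7(1/\varepsilon))$ comparisons, for every convex solution set and every convex preference. The implied constant is universal, and no smoothness is assumed. Second, we observe that $\log^{2-o(1)}(1/\varepsilon)$ comparisons are necessary, so the best dimension-free convergence rate is a stretched exponential. Third, we show that relaxing any of three hypotheses brings the cost back to $\Omega(1/\varepsilon)$. The upper bound uses the recent proof of the Kannan–Lovász–Simonovits conjecture.

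## 1 Introduction

A network architect can often choose between two bandwidth allocations without being able to write down her objective. Wang, Li, Jiang, Qiu and Rao [22] built *comparative synthesis* on this observation, and measured a design by its rank among all feasible designs. They give two guarantees on the median quality after $q$ queries. In general it is at least $2^{-1/(q+1)}=1-\Theta(1/q)$, the rate of random sampling. For *sortable* problems it is $1-O(1.5^{-q})$. They establish sortability for convex problems with two metrics.

Their experiments suggest that more is true. Their system uses the same budget of ten questions on networks of 11 to 114 nodes, including scenarios that are not sortable. This matters because an architect's patience does not grow with her network. It raises a question that their rank-based measure makes meaningful: *can a learner be much faster than random sampling, using a number of queries that does not depend on the size of the problem?*

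We answer this question for convex problems.

- **A dimension-free learner (§4).** Theorem 4.5 shows that $O(\log^7(1/\varepsilon))$ queries give quality $1-\varepsilon$. The bound is independent of the number of variables, the number of metrics, the shape of the solution set and the conditioning of the preference. The learner needs no template for the objective. To our knowledge, the best previous bound with these properties was $O(1/\varepsilon)$, even for a teacher who reveals exact objective values.

- **Limits (§5).** A linear rate $1-e^{-cq}$ with universal $c$ is impossible. The best dimension-free error lies between $\exp(-q^{1/2+o(1)})$ and $\exp(-\Omega(q^{1/7}))$. Random sampling is optimal up to a constant factor if we allow nonconvex solution sets, preferences with plateaus, or quality measured against an arbitrary pool.

**A Lookahead.** The theorem concerns query complexity, and we do not restrict the learner's computation. Its constants are large, and some queries compare extremely close designs, which a perfect teacher permits. Nothing in it is specific to networks. It finds a point in the top $\varepsilon$ fraction, by volume, of any concave function on any convex body.

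## 2 Motivation

**Bandwidth allocation.** The feasible allocations form a polytope in $\mathbb R^n$ with one coordinate per tunnel. An architect who cares about individual flows has about as many metrics as variables. Ten thousand of each is a plausible size.

**Why not learn the gradient?** If the teacher revealed normals to her level sets, then $O(\log(1/\varepsilon))$ cuts through centers of gravity would suffice [2, 8]. But a normal has $n$ coordinates, and estimating it takes $\Omega(n)$ comparisons [21]. Our learner never estimates one. It maintains a distribution over designs and tilts it in a direction that it does not know. This is possible because a few comparisons yield the *sum* of the desired tilt and Gaussian noise, and the noise can be made harmless.

**One normal is not enough.** Consider $x_2-\varepsilon^{-1/2}|x_1|$ on $[-1,1]^n$, where the learner does not know which two coordinates matter. The best designs have $x_2$ near $1$. Yet almost every normal is nearly $\pm e_1$, and following it makes almost no progress. The useful direction $e_2$ appears only when opposite normals cancel. Our learner finds such a cancellation by solving a small zero-sum game among sampled designs.

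## 3 Convex Comparative Synthesis, Formally

**Roadmap.** We define the problem in §3.1 and the set of acceptable outputs in §3.2. The external results used by the algorithm appear in §3.3. Logarithms are natural and $|\cdot|$ is the Euclidean norm.

### 3.1 Problems, Queries and Quality

**Definition 3.1 (Convex instance).** The solutions form a known compact convex set $K\subset\mathbb R^n$ with nonempty interior. (Pass to the affine hull if necessary.) The teacher holds an unknown total preorder $\lesssim$ on $K$, Borel as a subset of $K\times K$, with strict part $\prec$. We assume:

- **(C1)** $\{y:y\gtrsim x\}$ is convex for every $x$.
- **(C2)** If $y\succ x$ and $0<\lambda<1$, then $\lambda y+(1-\lambda)x\succ x$.

By (C1) and totality, $\{y:y\succ x\}$ is also convex.

**Example 3.2.** Every concave function on $K$ induces such a ranking. This includes concave target functions of any number of linear metrics, and nondecreasing concave target functions of concave metrics. It covers the linearly constrained scenarios of [22]: throughput against latency, logarithmic utility across traffic classes, and performance with and without failures. It does not cover their OSPF scenario.

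The queries are those of [22]. $\mathrm{Compare}(x,y)$ returns $<$, $=$ or $>$. $\mathrm{Propose}(x)$ compares $x$ with the running best and replaces the latter if $x$ is better. All queried points must lie in $K$.

**Definition 3.3 (Quality).** Let $\mu_0$ be a known log-concave probability distribution with support $K$. Then
$$\mathrm{Quality}(x)=\mu_0\{y:y\lesssim x\}.$$
The uniform distribution gives the definition in [22].

### 3.2 The Target Set

Fix $0<\varepsilon\le 1/2$ and let $T=\{x\in K:\mathrm{Quality}(x)\ge1-\varepsilon\}$. Call $x$ *optimal* if no $y\in K$ has $y\succ x$. Optimal points belong to $T$.

**Lemma 3.4.** *The set $T$ is convex and $\mu_0(T)\ge\varepsilon$. If $x\notin T$ and $y\in T$, then $y\succ x$.*

*Proof.* The set $T$ is Borel by Fubini's theorem and is upward closed in the ranking. This gives the last claim, and convexity then follows from (C1).

Suppose $c=\varepsilon-\mu_0(T)>0$. Every $x\notin T$ is strictly beaten by a subset of $K\setminus T$ of measure at least $c$. Draw $j$ independent points from $\mu_0$ conditioned on $K\setminus T$. The first is a maximum of the sample with probability at most $(1-c)^{j-1}$. By symmetry this probability is at least $1/j$, a contradiction for large $j$. ∎

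### 3.3 Log-Concave Distributions

A distribution is *isotropic* if it has mean zero and identity covariance. Let $\mu$ be isotropic and log-concave, let $X\sim\mu$, and let $u$ be a unit vector.

**(F1) Marginals** [16, Lemmas 5.5 and 5.7]. The density of $\langle u,X\rangle$ is at most $1$, and $\Pr(|\langle u,X\rangle|>s)\le e^{1-s}$.

The first bound gives $\mathbb E|\langle u,X\rangle|\ge1/4$. The second gives $\mathbb E|\langle u,X\rangle|^p\le e\,p!$. Hence
$$\mathbb E\langle u,X\rangle_+\ge\tfrac18,\qquad \mathbb E e^{s\langle u,X\rangle}\le1+6s^2\quad(|s|\le\tfrac12).\tag{1}$$

**(F2) The KLS theorem** [3, Theorem 1.1]. There is a universal $C$ such that $\operatorname{Var}_\mu f\le C\int|\nabla f|^2d\mu$ for every locally Lipschitz $f\in L^2(\mu)$.

By Gromov and Milman [7], there is then a universal $\psi\ge1$ such that $\mu(|f-\mathbb Ef|\ge s)\le2e^{-s/\psi}$ for every $1$-Lipschitz $f$. Applying both tails to $f=\operatorname{dist}(\cdot,A)$ gives, for all Borel sets $A,A'$,
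$$\operatorname{dist}(A,A')\le\psi\log\frac4{\mu(A)\mu(A')}.\tag{2}$$

**(F3) Grünbaum's inequality** [8]. A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

## 4 Tilt-Guided Learning Algorithm

We describe the search space, then three subroutines, and then the algorithm and its convergence. The parameters are
$$L=1+\log(1/\varepsilon),\qquad \Lambda=20L,\qquad W=5\psi\Lambda,\qquad k=\lceil4\cdot10^4W^2\rceil,\qquad R=\lceil10^5L\rceil,$$
$$\eta=\tfrac1{120},\qquad\beta=\tfrac1{100},\qquad t=\frac{\pi\eta^2}{2\beta^2k},\qquad B=e^{C_0\Lambda},\qquad\tau=B^{-10},\qquad N=\lceil40k\log B\rceil .$$
Since $RNk=O(C_0\Lambda^6)$, we can fix a universal $C_0$ for which
$$B\ge10^6RNk\,e^{\Lambda}.\tag{3}$$
None of these parameters depends on $n$.

### 4.1 A Continuous Search Space

The learner maintains an explicitly known log-concave distribution $\mu$ with support $K$, and tries to increase $\mu(T)$. Each round uses affine coordinates in which $\mu$ is isotropic. Conditions (C1) and (C2) are unaffected by this change of coordinates.

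We write $\nu_T$ for a distribution $\nu$ conditioned on $T$. Two independent samples of $\mu$ are about $\sqrt n$ apart. The next lemma nevertheless pairs a sample of $\mu$ with a point of $T$ at distance $O(L)$. It is our only use of (F2).

**Lemma 4.1.** *Let $\mu$ be isotropic and log-concave with $\mu(T)\ge e^{-\Lambda}$. Let $\nu(dx)\propto e^{s\langle u,x\rangle}\mu(dx)$, where $|u|=1$ and $0\le s\le\eta$. There is a coupling of $X\sim\mu$ and $Y\sim\nu_T$ with $\mathbb E|X-Y|^2\le W^2$.*

*Proof.* Cauchy–Schwarz gives $\int_Te^{s\langle u,x\rangle}d\mu\ge\mu(T)^2/\mathbb Ee^{-s\langle u,X\rangle}$. Using Cauchy–Schwarz again, and then (1), we get for every Borel $A$
$$\nu_T(A)\le\frac{(\mathbb Ee^{2s\langle u,X\rangle})^{1/2}\;\mathbb Ee^{-s\langle u,X\rangle}}{\mu(T)^2}\sqrt{\mu(A)}\le M\sqrt{\mu(A)},\qquad M=e^{2\Lambda+1}.$$

By Kantorovich duality, it suffices to show $\int f\,d\mu-\int h\,d\nu_T\le W^2$ for bounded continuous $f,h$ with $f(x)-h(y)\le|x-y|^2$. Let $f^*$ and $h^*$ be the quantile functions of $f$ under $\mu$ and of $h$ under $\nu_T$.

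For $0<z<1$, the set $\{f\ge f^*(z)\}$ has $\mu$-measure at least $1-z$. The set $\{h\le h^*(z)\}$ has $\nu_T$-measure at least $z$, and so $\mu$-measure at least $z^2/M^2$. By (2),
$$f^*(z)-h^*(z)\le\psi^2\log^2\frac{4M^2}{z^2(1-z)}.$$
Integrate over $z$, using Minkowski's inequality and $\int_0^1\log^2z\,dz=2$. The result is at most $\psi^2(2\log M+6)^2=\psi^2(4\Lambda+8)^2\le W^2$. ∎

### 4.2 Reading Trade-Offs from Comparisons

A *meter* evaluates inner products with a supporting normal of the preference, without revealing the normal itself. Let $\operatorname{clip}(s)$ be the point of $[-B^3,B^3]$ nearest to $s$.

**Lemma 4.2.** *Given $x\in\operatorname{int}K$ and $D\ge B\sqrt n$, the learner can open a meter at $x$ with at most one query. The meter consists of a random anchor $a\in K$ and a procedure $\mathrm{Read}(v)$, which makes $O(\log B)$ queries and returns a number in $[-B^3,B^3]$.*

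*Except with probability $3/B$, either $a$ is optimal or there is a vector $g$, fixed when the meter is opened, such that:*

- **(M1)** $1/B\le|g|\le B$;
- **(M2)** $\langle g,y-x\rangle\ge-\tau$ *for every* $y\succ a$;
- **(M3)** $|\mathrm{Read}(v)-\operatorname{clip}\langle g,v\rangle|\le\tau$ *for every $v$ with* $|v|\le D$.

*Proof.* Let $\mathbb B$ be the unit ball. Put $D'=2B^3D$, $\kappa=B^{-12}/(2D')$ and $\zeta=\kappa^n/B$. Choose $0<\rho\le B^{-11}$ with $x+2\rho\mathbb B\subset K$, and draw $a$ uniformly from $x+\rho\mathbb B$. Choose $0<h\le\rho$ so small that translations of length at most $h$ change the law of $a$ by at most $\zeta$ in total variation. The dimension affects these step sizes but not the number of queries.

*Ties are null.* Suppose $z\succ a$, and let $y\ne z$ be an interior point of $\{y':y'\gtrsim a\}$. Then $y$ lies strictly between $z$ and some $y'\gtrsim a$. If $y'\gtrsim z$, then (C1) gives $y\gtrsim z\succ a$. Otherwise (C2) gives $y\succ y'\gtrsim a$. So the points tied with a non-optimal $a$ lie on the boundary of a convex set, which has volume zero.

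*The better points almost fill a half-ball.* Let $V$ be uniform in $\mathbb B$, let $a'=a+hV$, and let $\phi(a)=\Pr(a'\succ a\mid a)$. Since $V$ is symmetric, the laws of $(a,a')$ and $(a',a)$ are within $\zeta$ in total variation. Hence
$$\Pr(a\text{ is not optimal})\le\Pr(a'\succ a)+\Pr(a\succ a')\le2\,\mathbb E\phi(a)+\zeta .$$
If $a$ is optimal, then $\phi(a)=0$. Otherwise the convex set $\{y:y\succ a\}$ omits $a$, so some unit vector $\gamma$ satisfies $\langle\gamma,y-a\rangle\ge0$ on it. Take the lexicographically least such $\gamma$. In this case $\phi(a)\le1/2$.

Thus $(\frac12-\phi(a))\mathbf 1[a\text{ not optimal}]$ is nonnegative and has mean at most $\zeta/2$. By Markov's inequality, except with probability $1/B$, either $a$ is optimal or $\phi(a)>(1-\kappa^n)/2$. Assume the latter.

Then every $z$ with $|z|\le1/2$ and $\langle\gamma,z\rangle\ge\kappa$ satisfies $a+hz\succ a$. Otherwise, separation at $z$ would show that half of the ball $z+\kappa\mathbb B$ consists of non-improving steps. This ball lies in $\{v\in\mathbb B:\langle\gamma,v\rangle\ge0\}$, which would force $\phi(a)\le(1-\kappa^n)/2$.

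*Bisection.* For $|v|\le D'$, let $\mathrm{Test}(v)$ ask whether $a+hv/(2D')\succ a$. For longer vectors it answers "no" without a query. For $|v|\le D'$ we have shown that
$$\text{yes}\ \Rightarrow\ \langle\gamma,v\rangle\ge0,\qquad\text{no}\ \Rightarrow\ \langle\gamma,v\rangle<B^{-12}.$$
Draw a standard Gaussian vector $v_0$. Except with probability $2/B$, we have $|v_0|\le D$ and $1/B\le|\langle\gamma,v_0\rangle|\le B$. Negate $v_0$ if $\mathrm{Test}(v_0)$ answers "no", so that $\langle\gamma,v_0\rangle>0$. Then $g=\gamma/\langle\gamma,v_0\rangle$ satisfies (M1). It satisfies (M2) because $|g||a-x|\le\tau$.

For $|v|\le D$ and $|\lambda|\le B^3$, the call $\mathrm{Test}(v-\lambda v_0)$ certifies either $\langle g,v\rangle\ge\lambda$ or $\langle g,v\rangle<\lambda+B^{-11}$. The procedure $\mathrm{Read}(v)$ uses these calls to bisect $[-B^3,B^3]$ down to length at most $\tau/2$, and returns the lower endpoint. This gives (M3). ∎

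### 4.3 Voting for an Informative Direction

Let $\Delta_0$ be the probability simplex on $\{0,\dots,k\}$. The following subroutine searches among mixtures of $k+1$ designs, and then weights the meters it has opened.

> **Vote$(\mu)$**, for isotropic $\mu$:
>
> 1. Set $X_0=0$ and draw $X_1,\dots,X_k$ independently from $\mu$. Set $D=B\sqrt n+2\max_j|X_j|$.
> 2. For $i=1,\dots,N$:
>    - Let $p_i$ be the centroid of $\Delta_{i-1}$, and let $x_i=\sum_jp_{ij}X_j$.
>    - Open a meter $(a_i,\mathrm{Read}_i)$ at $x_i$ and call $\mathrm{Propose}(a_i)$.
>    - Set $A_{ij}=\mathrm{Read}_i(X_j-x_i)$ for $0\le j\le k$.
>    - Set $\Delta_i=\{p\in\Delta_{i-1}:\langle A_i,p\rangle\ge\langle A_i,p_i\rangle\}$.
> 3. Return the meters and a probability vector $\alpha$ minimizing $\max_j\sum_i\alpha_iA_{ij}$.

Almost surely every $x_i$ lies in the interior of $K$.

For the analysis, assume $\mu(T)\ge e^{-\Lambda}$. Introduce auxiliary points $Y_j\in T$ so that the pairs $(X_j,Y_j)$, $1\le j\le k$, are independent copies of the coupling in Lemma 4.1 with $s=0$. Let $Y_0$ be the mean of $\mu_T$. Then $Y_0\in T$ and $|Y_0|\le W$. Write $w_j=X_j-Y_j$.

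A vote *fails* if the exceptional event of Lemma 4.2 occurs for some meter, or if some $|w_j|>B$. This has probability at most $3N/B+kW^2/B^2\le4N/B$. A vote *hits* if some $a_i\in T$. It is *regular* if it neither fails nor hits. In a regular vote no anchor is optimal, so each meter has a vector $g_i$ satisfying (M1)–(M3).

**Lemma 4.3.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le0.01$ for which the following holds. After every regular vote, the vector $\theta=\sum_i\alpha_ig_i$ has $|\theta|\ge B^{-4}/2$, and $u=\theta/|\theta|$ satisfies*
$$\int\langle u,y\rangle\,d\mu_T(y)\ge0.11-\Xi .$$

*Proof.* **Step 1: the readings.** Let $c_{ij}=\langle g_i,X_j-x_i\rangle$. Lemma 3.4 and (M2) give $\langle g_i,X_j-y\rangle\le c_{ij}+\tau$ for all $y\in T$. Taking $y=Y_j$ shows that $c_{ij}\ge-B^2-\tau\ge-B^3$. So readings are clipped only from above:
$$|A_{ij}-\min(c_{ij},B^3)|\le\tau.$$
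Since $\sum_jp_{ij}c_{ij}=0$, this gives $\langle A_i,p_i\rangle\le\tau$. It also gives
$$\langle g_i,X_j-y\rangle\le A_{ij}+2\tau\qquad\text{whenever }y\in T\text{ and }\langle g_i,X_j-y\rangle\le B^3.\tag{4}$$

**Step 2: the game has small value.** We claim that
$$\sum_i\alpha_iA_{ij}\le2\tau\qquad(0\le j\le k).\tag{5}$$
Otherwise, the minimax theorem gives $p^*\in\Delta_0$ with $\langle A_i,p^*\rangle>2\tau$ for all $i$. In particular no $\langle A_i,\cdot\rangle$ is constant on $\Delta_0$. By (F3), $\Delta_N$ has relative volume at most $(1-1/e)^N\le B^{-18k}$.

On the other hand, let $\lambda=\tau/(2B^3)\ge B^{-14}$. Every $p\in(1-\lambda)p^*+\lambda\Delta_0$ has $\langle A_i,p\rangle>\tau$ for all $i$, and so lies in $\Delta_N$. Thus $\Delta_N$ has relative volume at least $B^{-14k}$, a contradiction.

Combining (5) with (4) at $y=Y_j$ yields
$$\langle\theta,w_j\rangle\le4\tau\qquad(1\le j\le k).\tag{6}$$

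**Step 3: the normals do not cancel completely.** Fix the outcome of the vote, and let $(X,Y)$ be a fresh copy of the coupling. Put $b_i=A_{i0}+2\tau+\langle g_i,Y\rangle$. Since $\mu_T\le e^\Lambda\mu$, (F1) and (M1) give
$$\Pr(\langle g_i,-Y\rangle>B^3)\le e^{\Lambda+1-B^2},\qquad\Pr(0\le b_i\le B^{-3})\le e^\Lambda B^{-2}.$$
By (3), with probability at least $1-1/B$ none of these $2N$ events occurs. In that case (4) with $j=0$ gives $b_i\ge0$, and therefore $b_i>B^{-3}$, for every $i$. Averaging with the weights $\alpha_i$ and using (5), we obtain
$$\Pr\big(\langle\theta,Y\rangle\ge B^{-3}/2\big)\ge1-1/B.\tag{7}$$

Thus $\theta\ne0$. Moreover $\mathbb E\langle u,Y\rangle^2\le(1+W)^2\le4W^2$, so $\langle u,Y\rangle\le B$ with probability at least $1/2$. Together with (7), this shows $|\theta|\ge B^{-4}/2$. By (7) and Cauchy–Schwarz, the negative part of $\langle u,Y\rangle$ has mean at most $2W/\sqrt B\le0.01$.

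**Step 4: generalization.** The direction $u$ depends on the sample, so we need a bound uniform over directions. Let $w=X-Y$ and define
$$\Xi=\sup_{|v|\le1}\Big(\mathbb E\langle v,w\rangle_+-\frac1k\sum_{j=1}^k\langle v,w_j\rangle_+\Big)\ge0 .$$
This definition makes sense whether or not the vote is regular. Symmetrization and the contraction inequality [14, Chapter 4], with independent random signs $\epsilon_j$, give
$$\mathbb E\,\Xi\le\frac2k\,\mathbb E\Big|\sum_{j=1}^k\epsilon_jw_j\Big|\le\frac{2W}{\sqrt k}\le0.01 .$$
The dimension disappears here because the $w_j$ are short, although the $X_j$ are long.

After a regular vote, (6) and Step 3 give $\langle u,w_j\rangle\le8B^{-6}$. Hence, with expectations over the fresh pair $(X,Y)$,
$$\tfrac18\le\mathbb E\langle u,X\rangle_+\le\mathbb E\langle u,Y\rangle_++\mathbb E\langle u,w\rangle_+\le\mathbb E\langle u,Y\rangle+0.01+8B^{-6}+\Xi .$$
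Rearranging proves the lemma. ∎

### 4.4 Tilting in an Unknown Direction

By Lemma 4.3, multiplying $\mu$ by $e^{\eta\langle u,x\rangle}$ would typically increase $\mu(T)$ by a constant factor. The learner does not know $u$, but it can read signs of inner products with $u$.

Draw $X\sim\mu$ and standard Gaussian vectors $G_0,\dots,G_k$, all independent. Given signs $s_1,\dots,s_k$, define
$$H=\sqrt{1-\beta^2}\,G_0+\frac\beta{\sqrt k}\sum_{j=1}^ks_jG_j,\qquad
\mu'(dx)\propto\exp\Big(\sqrt t\,\langle H,x\rangle-\frac t2|x-X|^2\Big)\mu(dx).\tag{8}$$
The distribution $\mu'$ is known to the learner, is log-concave, and has support $K$.

**Lemma 4.4.** *Let $\mu$ be isotropic and log-concave with $\mu(T)\ge e^{-\Lambda}$. Fix a unit vector $u$ and let $\sigma=\int\langle u,y\rangle\,d\mu_T(y)$. If $s_j=\operatorname{sign}\langle u,G_j\rangle$ for all $j$, then*
$$\mathbb E\log\mu'(T)\ge\log\mu(T)+\eta\sigma-6\eta^2-10^{-4}.$$

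*Proof.* Let $\nu(dx)\propto e^{\eta\langle u,x\rangle}\mu(dx)$. By Jensen's inequality and (1),
$$\log\nu(T)\ge\log\mu(T)+\eta\sigma-6\eta^2.\tag{9}$$

Put $\xi=k^{-1/2}\sum_{j=1}^k|\langle u,G_j\rangle|$, so that $\mathbb E\xi=\sqrt{2k/\pi}$ and $\operatorname{Var}\xi\le1$. The components of the $G_j$ orthogonal to $u$ are symmetric and independent of the components along $u$. Hence, given $\xi$,
$$H\sim\mathcal N(\beta\xi u,\ I-\beta^2uu^{\mathsf T}).$$
Our choice of $t$ makes $\sqrt t\,\mathbb EH=\eta u$. With $Z=\sqrt tX+H-\mathbb EH$, the update (8) becomes
$$\mu'(dx)\propto e^{-|Z-\sqrt tx|^2/2}\,\nu(dx).$$

Let $f$ and $f_T$ be the densities of $\sqrt tY+G$ for $Y\sim\nu$ and $Y\sim\nu_T$ respectively, where $G$ is an independent standard Gaussian. Then $\mu'(T)=\nu(T)f_T(Z)/f(Z)$. Writing $f_Z$ for the density of $Z$, we have
$$\log\nu(T)-\mathbb E\log\mu'(T)=\mathrm{KL}(f_Z\|f_T)-\mathrm{KL}(f_Z\|f)\le\mathrm{KL}(f_Z\|f_T).$$
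Both divergences are finite because $K$ is bounded.

Couple $X$ with $Y\sim\nu_T$ as in Lemma 4.1, independently of $\xi$. By joint convexity of relative entropy,
$$\begin{aligned}
\mathrm{KL}(f_Z\|f_T)&\le\mathbb E\,\mathrm{KL}\Big(\mathcal N\big(\sqrt tX+\beta(\xi-\mathbb E\xi)u,\ I-\beta^2uu^{\mathsf T}\big)\,\Big\|\,\mathcal N(\sqrt tY,I)\Big)\\
&=\tfrac12\big(t\,\mathbb E|X-Y|^2+\beta^2\operatorname{Var}\xi-\beta^2-\log(1-\beta^2)\big)\\
&\le\tfrac12\big(tW^2-\log(1-\beta^2)\big).
\end{aligned}$$
Since $tW^2\le3\cdot10^{-5}$ and $\beta^2=10^{-4}$, this is at most $10^{-4}$. Combining with (9) finishes the proof. ∎

### 4.5 The Algorithm

> **Algorithm 1: Tilt-guided learning.**
>
> Start with $\mu=\mu_0$ and any running best in $K$. Repeat $R$ times:
>
> 1. Pass to coordinates in which $\mu$ is isotropic.
> 2. Run **Vote**$(\mu)$ to obtain meters and weights $\alpha$.
> 3. Draw fresh $X,G_0,\dots,G_k$. For $1\le j\le k$, set $s_j=\operatorname{sign}\sum_i\alpha_i\mathrm{Read}_i(G_j)$.
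> 4. Replace $\mu$ by the distribution $\mu'$ in (8).
>
> Return the running best.

The algorithm need not recognize a hit. Once a point of $T$ has been proposed, the running best stays in $T$.

### 4.6 Convergence

**Theorem 4.5.** *There is a universal constant $C$ with the following property. For every $n$, every convex instance in $\mathbb R^n$, every log-concave $\mu_0$ with support $K$, and every $0<\varepsilon\le1/2$, Algorithm 1 makes at most*
$$C\log^7(1/\varepsilon)$$
*queries. With probability at least $9/10$, it returns a solution of quality at least $1-\varepsilon$.*

*Proof.* A round opens $N$ meters, proposes their anchors, and reads each meter $2k+1$ times. The total number of queries is $O(RNk\log B)=O(L\cdot L^3\cdot L^2\cdot L)=O(L^7)$.

Let $\mu_r$ be the distribution after $r$ rounds, and let $\Phi_r=1-\log\mu_r(T)\ge1$. By Lemma 3.4, $\Phi_0\le L$. The preceding lemmas apply to any round that begins with $\Phi_r\le\Lambda$.

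*The signs are correct.* Condition on a regular vote, which fixes the $g_i$ and $\theta$. By (M3), $s_j=\operatorname{sign}\langle u,G_j\rangle$ provided that $|G_j|\le D$, that $|\langle g_i,G_j\rangle|\le B^3$ for all $i$, and that $|\langle\theta,G_j\rangle|>\tau$. The $G_j$ are fresh and $|\theta|\ge B^{-4}/2$. So some sign is wrong with probability at most
$$k(B^{-2}+NB^{-4}+2B^{-6})\le1/B.$$
Say that a round *fails* if its vote fails, or if its vote is regular and some sign is wrong. A round that begins with $\Phi_r\le\Lambda$ fails with probability at most $5N/B$.

*The potential drifts down.* Stop the analysis at the first round that hits, fails, or ends with $\Phi_r>\Lambda$. Let $\Psi_r=\Phi_r$ up to and including that round, except that a hit or a failure sets $\Psi_r=0$. Keep $\Psi$ constant afterwards.

Consider a round that begins before the stop. If its vote is not regular, then $\Psi$ drops by at least $1$. If its vote is regular, then $\Psi_{r+1}$ is at most the potential that the correct signs would have produced: the two are equal when the signs are correct, and $\Psi_{r+1}=0$ otherwise. By Lemmas 4.3 and 4.4, in both cases
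$$\mathbb E[\Psi_{r+1}-\Psi_r\mid\text{past, vote}]\le-\eta(0.11-\Xi)+6\eta^2+10^{-4}.$$
Averaging over the vote gives
$$\mathbb E[\Psi_{r+1}-\Psi_r\mid\text{past}]\le-\tfrac1{1200}+\tfrac1{2400}+10^{-4}\le-3\cdot10^{-4}.$$

*Conclusion.* Thus $\Psi$ is a nonnegative supermartingale with $\Psi_0\le L$. If no round hits, one of three events occurs.

- The analysis stops with $\Psi>\Lambda$. By Markov's inequality, this has probability at most $L/\Lambda=1/20$.
- It does not stop within $R$ rounds. Summing the drift bounds the probability by $L/(3\cdot10^{-4}R)\le1/30$.
- It stops at a failure. By (3), this has probability at most $5RN/B\le10^{-5}$.

These probabilities sum to less than $1/10$. ∎

A teacher may stop at any time, so we also state the result as a convergence rate.

**Corollary 4.6.** *There are universal $c,C>0$ and a learner that, on every convex instance and for every $q$, has median quality at least $1-C\exp(-cq^{1/7})$ after $q$ queries.*

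*Proof.* Run Algorithm 1 with $\varepsilon=\exp(-2^j)$ for $j=1,2,\dots$, keeping the running best. The first $j$ runs use $O(2^{7j})$ queries. Apply Theorem 4.5 to the last completed run. ∎

Repeating the algorithm $O(\log(1/\delta))$ times reduces its failure probability to $\delta$. If each answer is independently correct only with probability at least $2/3$, the learner can keep the running best itself and take a majority over repetitions of each comparison. This costs a factor $O(\log L)$.

Linear targets need no vote.

**Corollary 4.7.** *If the ranking is induced by a linear function on $K$, then $O(\log^3(1/\varepsilon))$ queries suffice.*

*Proof.* In each round, propose the mean $0$ of $\mu$. If $0\notin T$, then $T$ is, up to a null set, $K\cap\{\langle u,x\rangle\ge s\}$, where $u$ is the unit gradient and $s\ge0$. Hence
$$\sigma\ge\mathbb E[\langle u,X\rangle\mid\langle u,X\rangle\ge0]\ge1/8.$$
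One comparison of $hG_j$ with $0$, for small $h>0$, gives $s_j$ exactly. The drift argument applies with $\Xi=0$ and uses $R(k+1)$ queries. ∎

## 5 Limits of Dimension-Free Learning

The linear rate of [22] cannot hold with a constant independent of the number of metrics. We deduce this from the following theorem of Zhang, Zhang, Qi and Lin [25]. For a universal $\ell$ and all large $n$, any randomized algorithm that minimizes every convex $\ell$-Lipschitz function on the unit ball of $\mathbb R^n$ to within $n^{-1/2}$, with probability at least $1/2$, needs $\Omega(n^2/\log n)$ function values.

**Theorem 5.1.** *As $\varepsilon\to0$, any learner that reaches quality $1-\varepsilon$ with probability at least $1/2$ on every convex instance with uniform $\mu_0$ needs*
$$\Omega\!\left(\frac{\log^2(1/\varepsilon)}{(\log\log(1/\varepsilon))^3}\right)$$
*queries in the worst case.*

*Proof.* Let $K$ be the unit ball in dimension $n=\lfloor\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$. Rank it by $-f$, where $f$ is convex and $\ell$-Lipschitz with minimizer $x^*$. Put $\lambda=1/(2\ell\sqrt n)$.

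All points of $(1-\lambda)x^*+\lambda K$ have value within $n^{-1/2}$ of the minimum. For small $\varepsilon$, this set has relative volume $\lambda^n>\varepsilon$. So every point of quality at least $1-\varepsilon$ also has value within $n^{-1/2}$ of the minimum. Each query can be answered from two function values, and the cited bound applies. ∎

The next result shows what happens when a hypothesis is relaxed. Part (a) also shows that Theorem 4.5 does not extend to rank in an arbitrary finite pool. The experiments of [22] use rank in a pool as a proxy for quality.

**Theorem 5.2.** *In each of the following settings, reaching quality $1-\varepsilon$ with probability at least $1/2$ requires $\Omega(1/\varepsilon)$ queries in the worst case:*

- *(a) the instance is convex, but $\mu_0$ is uniform on a finite pool;*
- *(b) the target is linear and $\mu_0$ is uniform, but the solution set is finite;*
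- *(c) $K=[0,1]$, $\mu_0$ is uniform and (C1) holds, but (C2) is not assumed.*

*Proof.* Let $J=\lceil1/\varepsilon\rceil-1$, which we may assume is at least $2$. We define targets $U_0,\dots,U_J$ in each case.

For (a), let $K$ be the probability simplex in $\mathbb R^J$ and let the pool be its vertices. Put $U_0(x)=-\max_jx_j$ and $U_i(x)=-\max_{j\ne i}x_j$. These are concave, and $e_i$ is the unique maximizer of $U_i$. For (b), restrict to the vertices, where $U_i(x)=x_i-1$. For (c), let $U_0=0$ and let $U_i$ be the indicator of the interval $((i-1)/J,\,i/J)$.

In each case, a solution $x$ has $U_i(x)\ne U_0(x)$ for at most one $i$. Since $1/J>\varepsilon$, every solution of quality at least $1-\varepsilon$ under $U_i$ has $U_i(x)\ne U_0(x)$.

Fix the learner's coins and run it against $U_0$. Its $q$ queries and its output involve at most $2q+1$ solutions. For all but $2q+1$ indices $i$, the run against $U_i$ is identical and unsuccessful. Averaging over $i$ and the coins gives $(2q+1)/J\ge1/2$. ∎

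## 6 Related Work

**Comparative synthesis and ordinal optimization.** The query model and the quality measure are due to Wang et al. [22], whose work is the closest to ours. Their faster rate concerns two metrics and a given target function space, and in that setting it is better than ours. The observation that $O(1/\varepsilon)$ samples reach the top $\varepsilon$ fraction in any dimension underlies ordinal optimization [10]. Pure adaptive search [23] and centerpoint methods [2] need only logarithmically many steps, but each step requires a sample from the improving set or a full subgradient.

**Optimization from values and comparisons.** For objective error $\delta$, Protasov [19] uses $O(n^2\log n\log(1/\delta))$ function values. Nearly quadratic dependence on $n$ is necessary [12, 25]. Recent comparison-based methods use $\tilde O(n)$ queries per step [20, 21]. Better dependence is known under additional structure, such as low latent dimension [6]. These works bound objective error or distance to the optimum, which in high dimension asks much more than a fixed quantile. Their lower bounds therefore do not conflict with Theorem 4.5.

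**Sources of the techniques.** Estimating gradient directions from comparisons is studied in [11, 21, 24], and bisection against a reference direction appears in [24]. Perturbing a point to reach a locally flat region is used in [15]. Step 2 of Lemma 4.3 is the classical center-of-gravity argument, used to extract an accuracy certificate in the sense of [17]. Signed sums of Gaussians are standard in one-bit estimation [18], and multiplicative reweighting is used for derivative-free optimization in [9].

With $\beta=0$, update (8) is a step of Eldan's stochastic localization [5] in its Gaussian-channel form [4]. We add two ideas. The first is to hide an unknown tilt in the noise of that channel. The second is to use a transport coupling to show that a certificate computed on $O(L^2)$ samples gives a useful direction in all of $\mathbb R^n$.

**Concentration.** We use the KLS theorem as stated by Bizeul, Klartag and Lehec [3], whose proof builds on a criterion of Song and Zhang; see also [1]. It enters only through the constant $\psi$ in (2). With Klartag's earlier bound $\psi=O(\sqrt{\log n})$ [13], and with $B$ enlarged to satisfy (3), our proof gives Theorem 4.5 up to a factor polylogarithmic in $n$.

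## 7 Conclusions

On convex problems, the number of comparisons needed to reach a given quality can be bounded in terms of that quality alone, and the bound is polylogarithmic in $1/\varepsilon$. The learner achieves this without estimating the objective or any of its gradients. The optimal exponent lies between $2$ and $7$ and remains open. It is also open whether a dimension-free guarantee survives when the teacher cannot distinguish very similar designs.
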